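# Adaptive versus Fixed Leaf Sampling for the Asymmetric Ising Model on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymmetric binary channel; Kesten–Stigum reconstruction bound; adaptivity gap; Markov random fields on trees

**Abstract.** To learn about the root of a broadcast tree, does it help to choose which leaves to read in the light of the spins already seen? We compare the best adaptive strategy with the best fixed set of leaves, for binary channels with positive entries and second eigenvalue $\theta\neq0$. For the symmetric channel, the numbers of leaves they need grow at the same exponential rate. For every non-uniform stationary distribution and every degree $d$, the adaptive rate is strictly smaller for almost every $\theta$ at which reconstruction is solvable, including values below the Kesten–Stigum bound. For every asymmetric channel, it is strictly smaller once $d$ is large enough. We also find the exact asymptotics of both rates as $\theta\to0$ and $d\theta^2\to\infty$ with the stationary distribution fixed.

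## I. Introduction

### I.1. Basic definitions

Let $\mathbb T$ be the $d$-ary tree, $d\ge2$, with root $\rho$ and $n$th level $L(n)$. Write $\mathbb T_u$ for the subtree rooted at $u$. Spins $\sigma_u\in\{1,2\}$ pass from parents to children through independent copies of the channel

$$
\mathbf M=\frac12\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix}+\frac\Delta2\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.
$$

**Throughout, $\theta\ne0$ and all entries of $\mathbf M$ are positive.** The root has the stationary distribution $\pi$, and we label the states so that $\pi_1\ge\pi_2$. Then $M_{ij}=\theta\mathbf 1_{i=j}+(1-\theta)\pi_j$, and $\Delta=0$ exactly when $\pi_1=\pi_2$. Whenever we vary $\theta$, we keep $\pi$ fixed.

Reconstruction is *solvable* if the laws of the spins on $L(n)$, given $\sigma_\rho=1$ and given $\sigma_\rho=2$, stay apart in total variation as $n\to\infty$. We ask how much of $L(n)$ has to be read.

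A *probe of height $n$* is a randomized algorithm that reads spins of $L(n)$ one at a time and then outputs a *report* with finitely many possible values. Each choice of vertex, and the decision to stop, may depend on the spins already read. If $N$ is the number of spins read, the *cost* of the probe is $\max_i\mathbf E(N\mid\sigma_\rho=i)$. A probe is *non-adaptive* if the set it reads, which may be random, is independent of the spins.

**Definition 1.** The *adaptive rate* $\lambda_{\rm ad}(\theta,d)$ is the infimum of the $\lambda>0$ for which there are probes $B_n$, of height $n$ and cost $O(\lambda^n)$, such that

$$
\liminf_{n\to\infty}d_{TV}\big(\text{report of }B_n\text{ given }\sigma_\rho=1,\ \text{report of }B_n\text{ given }\sigma_\rho=2\big)>0 .
$$

The *non-adaptive rate* $\lambda_{\rm na}(\theta,d)$ is the same infimum over non-adaptive probes.

Both rates are non-increasing in $d$. When reconstruction is solvable, $1\le\lambda_{\rm ad}\le\lambda_{\rm na}\le d$. A strict inequality $\lambda_{\rm ad}<\lambda_{\rm na}$ means that adaptivity saves a power of the number of leaves.

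### I.2. Background

Reconstruction is solvable when $d\theta^2>1$ [KS]. For the symmetric channel this condition is also necessary [BRZ]. Mossel [Mo] showed that it is not necessary under strong asymmetry, and Borgs, Chayes, Mossel and Roch [BCMR] showed that it remains necessary under weak asymmetry.

Following Sly's method [S], Liu and Ning [LN1] placed the transition between these behaviours at $\Delta^2=(1-\theta)^2/3$, that is, at $\pi_1\pi_2=1/6$. Their tightness result requires large degree, and in [LN2] they found the large-degree limit of the threshold. Exact thresholds at all degrees have recently been announced for the three-state and ferromagnetic four-state Potts models [O].

Reading a fixed set of leaves amounts to reconstructing on the subtree they span. Results on general trees [EKPS, MP, PP, BCMR] therefore bear on $\lambda_{\rm na}$. For $d\theta^2>1$ they give $\lambda_{\rm na}=\theta^{-2}$ when the channel is symmetric or nearly so. Under strong asymmetry $\lambda_{\rm na}$ can be smaller than $\theta^{-2}$, and no formula for it is known. The bounds of [Ma, FK] are not sharp in general.

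Adaptive reading is classical in the evaluation of a given formula on a tree [SW] and in sequential testing [W]. We know of no earlier comparison between the optimal adaptive and optimal non-adaptive rates for reconstruction.

### I.3. Main results

**Theorem I.1.**

1. *If $\Delta=0$ and $d\theta^2>1$, then $\lambda_{\rm ad}=\lambda_{\rm na}=\theta^{-2}$.*
2. *Fix $d\ge2$ and $\pi$ with $\pi_1\ne\pi_2$. For Lebesgue-almost every $\theta$ at which reconstruction is solvable,*
$$\lambda_{\rm ad}(\theta,d)<\lambda_{\rm na}(\theta,d).$$
3. *For every $\mathbf M$ with $\Delta\ne0$ there is $D=D(\mathbf M)$ such that, for all $d\ge D$,*
$$\lambda_{\rm ad}(\theta,d)<\inf_{d'\ge2}\lambda_{\rm na}(\theta,d').$$

In parts 2 and 3 it would not be enough to beat the Kesten–Stigum rate $\theta^{-2}$. We have to improve on an optimal set of leaves whose size and shape are unknown.

In the high degree limit both rates can be computed. Let $S$ be the root spin, normalized to mean $0$ and variance $1$, and let $G$ be an independent standard Gaussian. Put

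$$
F(t)=\mathbf E\Big[\mathbf E\big(S\mid\sqrt t\,S+G\big)^2\Big],\qquad C_\pi=\inf_{t>0}\frac t{F(t)}.
$$

**Theorem I.2.** *Fix $\pi$ with $\pi_1\ne\pi_2$. As $\theta\to0$ and $d\theta^2\to\infty$,*

$$
\theta^2\lambda_{\rm ad}\to\Lambda_\pi:=2\pi_1\pi_2+4\pi_1^2\pi_2^2\,\frac{\log(\pi_1/\pi_2)}{\pi_1-\pi_2},
\qquad \theta^2\lambda_{\rm na}\to C_\pi .
$$

*Moreover $\Lambda_\pi<4\pi_1\pi_2\le C_\pi\le1$.*

Up to scaling, $F$ is the Gaussian function of [LN1]. A computer-assisted lemma there, which we do not use, gives $C_\pi=1$ for $\pi_1\pi_2>1/6$. The adaptive constant has no such plateau, and it is analytic across the critical asymmetry. For $\pi=(3/4,1/4)$ it is about $0.684$.

## II. Main ideas of the proof

Given the other observations, a vertex at depth $\ell$ typically has covariance $O(|\theta|^\ell)$ with the root (Lemma II.4). If a fixed set of leaves beats the Kesten–Stigum rate, many of its parts are therefore usually worth much less than they cost. An adaptive probe can recognize such parts and skip some of them.

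The small loss of information is paid for by starting from a set designed for a slightly noisier channel. This is carried out in Section IV. Section III handles the case where no fixed set beats the Kesten–Stigum rate.

### II.1. Notations

Put $a=\sqrt{\pi_1/\pi_2}$, $b=1/a$ and $\kappa=a-b\ge0$, so that $(a+b)^2=1/(\pi_1\pi_2)$. Let $s_1=-b$, $s_2=a$ and $S_u=s_{\sigma_u}$. Then

$$
\mathbf ES_u=0,\qquad S_u^2=1+\kappa S_u,\qquad M_{ij}=\pi_j(1+\theta s_is_j).
$$

A spin with mean $y$ has variance $v(y)=(1+ay)(1-by)=1+\kappa y-y^2$.

The *message* of a probe $B$ is $X=\mathbf E(S_\rho\mid\text{report})\in[-b,a]$, and we set $x(B)=\mathbf EX^2$. Given $\sigma_\rho=i$, the report has density $1+s_iX$ with respect to its unconditional law. The distance in Definition 1 is thus $\frac12(a+b)\mathbf E|X|$, and the condition there is equivalent to $\liminf x(B_n)>0$.

A probe can be run on any subtree $\mathbb T_u$, always with fresh randomness. If its message about $S_u$ is $X$, then its message about the parent of $u$ is $\theta X$. Given several reports that are conditionally independent given a spin, the *merge* of their messages is the message of the joint report.

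Let $J=\{\theta z:-b\le z\le a\}$ and $m=\min_{i,j}M_{ij}/\pi_j>0$. By bilinearity,

$$
m\le1+yz\le1+a^2\qquad(y\in J,\ z\in[-b,a]).\tag{1}
$$

In particular $J$ is a compact subinterval of $(-b,a)$ containing $0$. For $y\in(-b,a)$ define

$$
I_y(X)=\mathbf Ef_y(X),\qquad f_y(z)=\frac{z^2}{1+yz},\qquad f_y''(z)=\frac2{(1+yz)^3}.
$$

By (1), if $y\in J$ or if $X$ takes values in $J$, then

$$
(1+a^2)^{-1}\mathbf EX^2\le I_y(X)\le m^{-1}\mathbf EX^2.\tag{2}
$$

Unless stated otherwise, $C$ denotes constants that depend only on $\mathbf M$.

### II.2. Preparations

The first lemma is the merging rule of [BCMR] in our normalization.

**Lemma II.1.** *Give a spin the prior mean $y\in(-b,a)$, and observe a report whose message under the stationary prior is $X$. The report then has density $1+yX$ with respect to its stationary law. The posterior mean $Z$ satisfies*

$$
Z=\frac{y+X+\kappa yX}{1+yX}=y+\frac{v(y)X}{1+yX},\qquad v(Z)=\frac{v(y)v(X)}{(1+yX)^2}.\tag{3}
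$$

*The variance of $Z$, which is also the expected decrease in the variance of the spin, equals $v(y)^2I_y(X)$.*

*Proof.* For $s\in\{s_1,s_2\}$ we have $(1+ys)(1+Xs)=1+yX+(y+X+\kappa yX)s$. Bayes' rule gives the density and the formula for $Z$. Multiplying the identities for the two values of $s$ gives $v(Z)$. Integrating $(Z-y)^2$ against $1+yX$ gives the last claim. ∎

Comparing messages through $I_y$ is the $\chi^2$ form of the less noisy order [MaP].

**Lemma II.2.**

1. *If $I_z(Y_j)\ge I_z(Y_j')$ for all $j$ and all $z\in(-b,a)$, then the merge of the $Y_j$ and the merge of the $Y'_j$ satisfy the same inequalities.*
2. *Let $0\le\varepsilon<1$ and $\theta'=(1-\varepsilon)\theta$. If $I_y(X_j)\ge(1-\varepsilon)I_y(X_j')$ for all $j$ and all $y\in J$, then part 1 applies to $Y_j=\theta X_j$ and $Y_j'=\theta'X_j'$.*

*Proof.* Under the prior mean $z$, the expected posterior variance is $v(z)-v(z)^2I_z(\text{merge})$. It also equals $\mathbf E[v(Z)-v(Z)^2I_Z(Y_j)]$, where $Z$ is the posterior mean given all reports but the $j$th. Replacing the reports one at a time proves part 1.

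Since $f_z$ is convex and $f_z(0)=0$,

$$
I_z(\theta'X_j')\le(1-\varepsilon)I_z(\theta X_j')=(1-\varepsilon)\theta^2I_{\theta z}(X_j')\le\theta^2I_{\theta z}(X_j)=I_z(\theta X_j).
$$

This proves part 2. ∎

By induction on the height, a fixed set of leaves is at least as informative under $\theta$ as under $\theta'$. Hence $\lambda_{\rm na}$ is non-increasing in $|\theta|$ on each side of $0$.

For the next two lemmas, fix $\ell\ge1$ and place a probe $B_u$ at each $u\in L(\ell)$. For $U\subset L(\ell)$, let $\mathcal F_U$ be generated by the reports from $U$, and put

$$
\Gamma_u(U)=\mathbf{Cov}(S_\rho,S_u\mid\mathcal F_U).
$$

**Lemma II.3.** *Let $H$ be a function of the spins at depth at most $\ell$, and let $u\notin U$. Then*

$$
\mathbf E\Big[\big(\mathbf E(H\mid\mathcal F_{U\cup\{u\}})-\mathbf E(H\mid\mathcal F_U)\big)^2\,\Big|\,\mathcal F_U\Big]\le m^{-1}\,\mathbf{Cov}(H,S_u\mid\mathcal F_U)^2\,x(B_u).\tag{4}
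$$

*For $O\subset L(\ell)$ disjoint from $U$,*

$$
\mathbf E\big[\Gamma_u(U\cup O)^2\mid\mathcal F_U\big]\le2\Gamma_u(U)^2+C\sum_{u'\in O}x(B_{u'}).\tag{5}
$$

*Proof.* The mean $y=\mathbf E(S_u\mid\mathcal F_U)$ is $\theta$ times the conditional mean of the parent spin, so $y\in J$. Given $\mathcal F_U$ and $S_u$, the report of $B_u$ is independent of $H$. Also, $\mathbf E(H\mid\mathcal F_U,S_u)$ is affine in $S_u$, with slope $\mathbf{Cov}(H,S_u\mid\mathcal F_U)/v(y)$. Lemma II.1 and (2) give (4).

The covariance $\Gamma_u$ is a Lipschitz function of the conditional means of the bounded variables $S_\rho$, $S_u$ and $S_\rho S_u$. Reveal the reports from $O$ one at a time and apply (4) to these three martingales. This gives (5). ∎

**Lemma II.4.** *If $u\notin U$, then $\mathbf E|\Gamma_u(U)|^{1/2}\le|\theta|^{\ell/2}$. Consequently, for $i=1,2$,*

$$
\mathbf P\big(|\Gamma_u(U)|>4\pi_2^{-2}|\theta|^\ell\ \big|\ \sigma_\rho=i\big)\le\tfrac12.\tag{6}
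$$

*Proof.* Let $\rho=w_0,\dots,w_\ell=u$ be the path to $u$. Group the reports by the vertex $w_j$, $j<\ell$, at which they leave this path. Let $Y_j$ be the message of the $j$th group about $S_{w_j}$, and let $\mathbf Q$ be the product of the laws of the groups.

Put $E_j=\operatorname{diag}(1-bY_j,1+aY_j)$. The posterior law of $(\sigma_\rho,\sigma_u)$ is the matrix

$$
\mathcal Z^{-1}\operatorname{diag}(\pi)\,E_0\mathbf ME_1\mathbf M\cdots E_{\ell-1}\mathbf M,
$$

where $\mathcal Z$ is the density of the joint law of the reports with respect to $\mathbf Q$. The covariance $\Gamma_u(U)$ is $(a+b)^2$ times the determinant of this matrix, so

$$
\Gamma_u(U)=\theta^\ell\mathcal Z^{-2}\prod_jv(Y_j).
$$

On taking square roots, the density cancels:

$$
\mathbf E|\Gamma_u(U)|^{1/2}=|\theta|^{\ell/2}\prod_j\mathbf E\sqrt{v(Y_j)}\le|\theta|^{\ell/2},
$$

because $\mathbf Ev(Y_j)=1-\mathbf EY_j^2\le1$. By Markov's inequality, the event in (6) has unconditional probability at most $\pi_2/2$. Dividing by $\pi_i\ge\pi_2$ gives (6). ∎

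## III. Moment recursion

In this section $d\theta^2>1$. We construct an auxiliary two-stage probe.

### III.1. Distributional recursion

Set

$$
p_0=\frac{\theta^{-2}-1}{d-1}\in(0,1),\qquad\gamma=\tfrac12\min(p_0,1-p_0).
$$

Given a probe $B$ with message $X$ and a number $p\in[p_0-\gamma,p_0+\gamma]$, define a probe $B^+$, one level higher, as follows.

- Run $B$ at the first child. This gives the message $Y=\theta X$.
- With probability $p+\gamma h(Y)$, where $h(Y)=\mathbf 1_{Y>0}-\mathbf P(Y>0)$, run $B$ at all the other children.
- Output all the reports obtained.

Let $W$ be the merge of the other $d-1$ messages, and let $Z$ be the merge of $Y$ and $W$. The message $X^+$ of $B^+$ is $Z$ if the second stage takes place, and $Y$ otherwise.

We need two estimates, with constants depending only on $\pi$. Since $1+yW\ge\min(1+ay,1-by)$, the ratio $v(y)/(1+yW)$ is bounded. Writing $\frac1{1+yW}=1-\frac{yW}{1+yW}$ gives

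$$
v(y)^2I_y(W)=(1+2\kappa y)\mathbf EW^2+O\big(y^2\,\mathbf EW^2+|y|\,\mathbf E|W|^3\big).\tag{7}
$$

Next, (3) gives $Z=Y+W+(\kappa-Z)YW$, and $|\kappa-Z|\le a$. Expanding, and using $|Y|,|W|\le a$, we get

$$
(1+YW)Z^4\le Y^4+W^4+O\big(|Y|^3|W|+|Y||W|^3\big).\tag{8}
$$

Here $1+YW$ is the density of the joint law of the two reports with respect to the product of their laws.

### III.2. Main expansion

**Lemma III.1.** *If $d\theta^2>1$, then $\lambda_{\rm na}\le\theta^{-2}$. If in addition $\Delta\neq0$, then $\lambda_{\rm ad}<\theta^{-2}$.*

*Proof.* Take $K\ge1+\kappa^2$ and a small $\delta>0$ with $K\delta^2\le1$. Implied constants may depend on $d$ and $\mathbf M$, but for now not on $K$ or $\delta$. We construct probes of all heights with

$$
\mathbf EX^2=\delta^2,\qquad\mathbf EX^4\le K\delta^4.\tag{9}
$$

At height $0$, read the spin. Report it with probability $\delta$, and otherwise report an independent sample from $\pi$. The message is distributed as $\delta S_\rho$, and $\mathbf ES_\rho^4=1+\kappa^2$, so (9) holds.

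Suppose $B$ satisfies (9). A message with second moment $O(\delta^2)$ and fourth moment $O(K\delta^4)$ has third absolute moment $O(\sqrt K\delta^3)$. Applying (7) and (8) to one child at a time therefore gives

$$
\mathbf EW^2=(d-1)\theta^2\delta^2+O(\sqrt K\delta^4),\qquad
\mathbf EW^4\le(d-1)\theta^4K\delta^4+O(\sqrt K\delta^4).
$$

Put $\bar d=1+(d-1)p$. We have $\mathbf Eh(Y)=0$ and $\mathbf E[Yh(Y)]=\frac12\mathbf E|Y|$. Hence

$$
\begin{aligned}
\mathbf E(X^+)^2&=\mathbf EY^2+\mathbf E\big[(p+\gamma h(Y))\,v(Y)^2I_Y(W)\big]\\
&=\theta^2\delta^2\big[\bar d+(d-1)\kappa\gamma\,\mathbf E|Y|\big]+O(\sqrt K\delta^4).
\end{aligned}
$$

For small $\delta$, this is below $\delta^2$ at $p=p_0-\gamma$ and above $\delta^2$ at $p=p_0+\gamma$. Choose $p$ to make it equal to $\delta^2$. Then

$$
\bar d=\theta^{-2}-(d-1)\kappa\gamma\,\mathbf E|Y|+O(\sqrt K\delta^2).\tag{10}
$$

By (8), (10) and $K\delta^2\le1$,

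$$
\mathbf E(X^+)^4\le\bar d\,\theta^4K\delta^4+O(\sqrt K\delta^4)\le\big(\theta^2K+O(\sqrt K)\big)\delta^4 .
$$

Fix $K$ so large that the right side is at most $K\delta^4$. Then (9) propagates for all small $\delta$. From now on, constants may depend on $K$. Hölder's inequality gives

$$
\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}\ge|\theta|\delta/\sqrt K.\tag{11}
$$

It remains to count the spins read. Write $\mathbf E(N\mid S_\rho)=(1+\beta S_\rho)\mathbf EN$ for $B$. Nonnegativity gives $|\beta|\le a$, and $\beta=0$ at height $0$.

Given $S_\rho$, the second stage has probability $p+\frac12\gamma S_\rho\mathbf E|Y|$, and its occurrence is independent of the other subtrees. So, with $\xi=\frac12(d-1)\gamma\mathbf E|Y|=O(\delta)$,

$$
\mathbf E(N^+\mid S_\rho)=(\bar d+\xi S_\rho)(1+\theta\beta S_\rho)\,\mathbf EN.
$$

It follows that $\beta^+=\theta\beta+O(\delta)$, so $\beta=O(\delta)$ uniformly in the height. By (10) and (11), for some $c>0$,

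$$
\frac{\mathbf EN^+}{\mathbf EN}=\bar d+\theta\beta\xi\le\theta^{-2}-c\kappa\delta+O(\delta^2).
$$

The cost is at most $\mathbf EN/\pi_2$. If $\kappa>0$, a small $\delta$ gives $\lambda_{\rm ad}<\theta^{-2}$.

With $h$ replaced by $0$, the same construction is non-adaptive and has $\bar d=\theta^{-2}+O(\delta^2)$. Letting $\delta\to0$ gives $\lambda_{\rm na}\le\theta^{-2}$. ∎

## IV. Sufficient condition for a strict gap

In this section $\theta'=(1-\varepsilon)\theta$. Primed messages are computed in the model with parameter $\theta'$.

### IV.1. Estimates of the saving and the loss

The next lemma is the main step. It converts a small margin in $\theta$ into a saving that is an arbitrarily large multiple of that margin.

**Lemma IV.1.** *Let $1<\lambda_*<\theta^{-2}$ and $K>0$. There is $\varepsilon_0=\varepsilon_0(\mathbf M,\lambda_*,K)>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and all $d$,*

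$$
\lambda_{\rm na}(\theta',d)<\lambda_*\quad\Longrightarrow\quad\lambda_{\rm ad}(\theta,d)\le e^{-K\varepsilon}\lambda_{\rm na}(\theta',d).
$$

*Proof.* Fix $\mu$ with $\theta^2<\mu<1/\lambda_*$. Constants $c,K_1$ and an integer $\ell\ge1$ will be chosen in Step 4.

**Step 1: the set to be pruned.** Take $\lambda_{\rm na}(\theta',d)<\lambda<\lambda_*$. There are $\delta>0$ and, for all large $n$, deterministic sets $A\subset L(n)$ such that $|A|=O(\lambda^n)$ and the $\theta'$-message of $A$ has second moment at least $\delta$. Indeed, the definition supplies random sets with these properties on average. Since second moments are at most $1$, Markov's inequality lets us discard the large sets and select one of the rest.

For a vertex $w$ with $A_w=A\cap\mathbb T_w\neq\emptyset$, let $X'_w$ be the $\theta'$-message of $A_w$ about $S_w$. Put

$$
x'_w=\mathbf E(X_w')^2,\qquad e_w=x_w'/|A_w|\in(0,1].
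$$

Vertices with $A_w=\emptyset$ are ignored.

Let $k=\lfloor n/\ell\rfloor$. At each vertex $w$ of depth $k\ell,(k-1)\ell,\dots,0$ we construct a probe $B_w$ for the $\theta$-model whose message $X_w$ satisfies

$$
I_y(X_w)\ge(1-\varepsilon)I_y(X_w')\quad\text{for all }y\in J,\tag{12}
$$

$$
x(B_w)\le m^{-1}(1+a^2)\,x_w'.\tag{13}
$$

It suffices to achieve (12). Running a probe only with probability $q$, and reporting whether it was run, multiplies every $I_y$ by $q$ and does not raise the cost. For the least $q$ that preserves (12), equality holds at some $y\in J$, and (13) follows from (2).

At depth $k\ell$, reading all of $A_w$ gives (12) by Lemma II.2.

**Step 2: one block.** Suppose that $B_u$ has been constructed for the vertices $u$ lying $\ell$ levels below $w$. We apply Lemmas II.3 and II.4 in $\mathbb T_w$. Put $r_u=e_w/e_u$, so that

$$
\sum_ur_ux_u'=x_w'.\tag{14}
$$

Define

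$$
\alpha_u=\min(1,c\varepsilon r_u),\qquad\beta=K_1\ell\varepsilon,\qquad\beta_u=\beta\,\mathbf 1\{r_u\ge\mu^\ell\}.
$$

Label the vertices $u$ independently: *deleted* with probability $\alpha_u$, *optional* with probability $(1-\alpha_u)\beta_u$, and *compulsory* otherwise. The new probe proceeds as follows.

- Run $B_u$ for every $u$ in the set $U$ of compulsory vertices.
- For each optional $u$, run $B_u$ if and only if $|\Gamma_u(U)|>4\pi_2^{-2}|\theta|^\ell$.
- Output the labels and all the reports obtained.

Call its message $\hat X$. By (6), given either value of $\sigma_w$, the probability that $B_u$ is run is at most

$$
(1-\alpha_u)(1-\beta_u/2)\le\exp(-c\varepsilon r_u-\beta_u/2).\tag{15}
$$

**Step 3: the loss of information.** Let $\bar X$ be the message obtained by running every $B_u$. By (12) at the vertices $u$ and $\ell$ applications of Lemma II.2,

$$
I_y(\bar X)\ge I_y(X_w')\qquad(y\in J).\tag{16}
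$$

To pass from $\hat X$ to $\bar X$, reveal the missing reports one at a time, first the optional ones and then the deleted ones. Given the labels and $\mathcal F_U$, this order can be taken deterministic, and the martingale increments are orthogonal.

A skipped optional vertex $u$ has $\Gamma_u(U)^2\le C\theta^{2\ell}$. The only further reports seen before its own come from other optional vertices. By (4), (5) and (13), its increment has conditional second moment at most

$$
Cx_u'\Big(\theta^{2\ell}+\sum_{u'\ne u,\ u'\text{ optional}}x'_{u'}\Big).
$$

By (4) and (13), a deleted vertex contributes at most $Cx_u'$. Averaging over the independent labels gives

$$
\mathbf E(\bar X-\hat X)^2\le C\Big[\sum_u\alpha_ux_u'+\theta^{2\ell}\sum_u\beta_ux_u'+\Big(\sum_u\beta_ux_u'\Big)^2\Big].
$$

By (14), we have $\sum_u\alpha_ux_u'\le c\varepsilon x_w'$ and $\sum_u\beta_ux_u'\le\beta\mu^{-\ell}x_w'$.

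Now $\hat X$ is a conditional expectation of $\bar X$, and $f_y''\le2m^{-3}$ for $y\in J$. Taylor's formula gives

$$
I_y(\bar X)-I_y(\hat X)\le m^{-3}\,\mathbf E(\bar X-\hat X)^2.
$$

Combining these bounds with (16), (2) and $x'_w\le1$, we obtain for $y\in J$

$$
I_y(\hat X)\ge\Big(1-C_0\varepsilon\big[c+K_1\ell(\theta^2/\mu)^\ell+K_1^2\ell^2\mu^{-2\ell}\varepsilon\big]\Big)I_y(X_w').\tag{17}
$$

The constant $C_0$ depends only on $\mathbf M$.

**Step 4: choice of constants.** In this order, set

$$
c=\frac1{3C_0},\qquad K_2=\frac K{\log\frac1{\mu\lambda_*}},\qquad K_1=2K_2\log\frac1\mu+2\sup_{r>0}\,(K_2\log r-cr)^+ .
$$

Since $\theta^2<\mu$, we can choose $\ell$ so that the second term in the bracket of (17) is at most $c$. Then choose $\varepsilon_0<1$ so that, for $\varepsilon\le\varepsilon_0$, the third term is at most $c$ and $\beta\le1$. Now (17) gives (12) at $w$, which completes the induction. None of these choices depends on $d$, $n$ or $A$.

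**Step 5: the saving.** For every $r>0$,

$$
cr+\tfrac12K_1\ell\,\mathbf 1\{r\ge\mu^\ell\}\ge K_2\log(r/\mu^\ell).
$$

For $r<\mu^\ell$ the right side is negative, and for $r\ge\mu^\ell$ this follows from the choice of $K_1$. Hence (15) is at most $(\mu^\ell e_u/e_w)^{K_2\varepsilon}$.

Given $\sigma_u$, the execution of $B_u$ is independent of $\sigma_w$ and of the decision to run it. Therefore

$$
\operatorname{cost}(B_w)\le\sum_u\big(\mu^\ell e_u/e_w\big)^{K_2\varepsilon}\operatorname{cost}(B_u).
$$

These factors telescope along each path. Using $e_u\le1$ and $e_\rho\ge\delta/|A|$,

$$
\operatorname{cost}(B_\rho)\le|A|\Big(\frac{\mu^{k\ell}|A|}\delta\Big)^{K_2\varepsilon}=O\big(\lambda^n(\mu\lambda_*)^{K_2\varepsilon n}\big)=O\big((e^{-K\varepsilon}\lambda)^n\big).
$$

Finally, (12) at $y=0$ gives $x(B_\rho)\ge(1-\varepsilon)\delta$. Let $\lambda$ decrease to $\lambda_{\rm na}(\theta',d)$. ∎

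When spare children are available, the margin has a bounded price.

**Lemma IV.2.** *There is $C_1=C_1(\mathbf M)$ such that, for all small $\varepsilon>0$ and all $d$,*

$$
\lambda_{\rm na}(\theta',2d)\le(1+C_1\varepsilon)\lambda_{\rm na}(\theta,d).
$$

*Proof.* From a set $A\subset L(n)$ in the $d$-ary tree, build a random set $A'$ in the $2d$-ary tree recursively. At height $0$ put $A'=A$. For each child $u$ of the root, place a copy of $(A_u)'$ below one child. With probability $C_1\varepsilon$, place an independent second copy below a spare child. Then $\mathbf E|A'|=(1+C_1\varepsilon)^n|A|$.

Let $X$ be the $\theta$-message of $A$. Let $X'$ be the $\theta'$-message of $A'$, with the set included in the report. We prove by induction that $I_y(X')\ge I_y(X)$ on $J$.

Put $Y=\theta X_u$ and $Y'=\theta'X_u'$. For $z\in(-b,a)$, the induction hypothesis and (1) give

$$
I_z(Y')\ge\theta'^2I_{\theta'z}(X_u)\ge(1-C\varepsilon)I_z(Y).
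$$

Start from the prior mean $z$ and observe one copy of $Y'$. Since $Y'\in J$, (3) shows that the posterior mean $Z$ satisfies $v(Z)\ge v(z)/C$. By (2), $I_Z(Y')\ge I_z(Y')/C$. By Lemma II.1, a second copy therefore multiplies $I_z$ by at least $1+c'$, for some $c'=c'(\mathbf M)>0$.

So the random one or two copies have $I_z$ at least $(1+c'C_1\varepsilon)(1-C\varepsilon)I_z(Y)$. This is at least $I_z(Y)$ for $C_1=2C/c'$ and small $\varepsilon$. Lemma II.2(1) completes the induction.

Apply this to deterministic sets selected as in Step 1 above, and take $y=0$. ∎

### IV.2. Proof of Theorem I.1

**Part 1.** Let $\Delta=0$. By Lemma III.1, it suffices to show $\lambda_{\rm ad}\ge\theta^{-2}$.

Condition on the history of a probe. The spins on the path from the root to the next leaf read form a two-state Markov chain. The joint law $(p_{ij})$ of two consecutive spins arises from $\mathbf M$ by rescaling rows and columns, so $p_{11}p_{22}/(p_{12}p_{21})=(1+\theta)^2/(1-\theta)^2$.

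By Cauchy–Schwarz, the product of the row sums and the product of the column sums are each at least $(\sqrt{p_{11}p_{22}}+\sqrt{p_{12}p_{21}})^2$. The correlation of the two spins is thus at most

$$
\frac{|p_{11}p_{22}-p_{12}p_{21}|}{(\sqrt{p_{11}p_{22}}+\sqrt{p_{12}p_{21}})^2}=|\theta|
$$

in absolute value. Correlations multiply along a two-state chain. Each spin read therefore changes the posterior mean of $S_\rho$ by an increment of conditional variance at most $\theta^{2n}$. Hence $x(B)\le\theta^{2n}\operatorname{cost}(B)$, as required.

**Part 2.** We use almost everywhere differentiability as in Struwe's monotonicity trick [St]. On each side of $0$, the solvable values of $\theta$ form an interval, possibly empty, on which $\lambda_{\rm na}(\cdot,d)$ is monotone with values in $[1,d]$. So almost every solvable $\theta$ is an interior point of differentiability with $d\theta^2\ne1$. Fix such a $\theta$.

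If $\lambda_{\rm na}(\theta,d)\ge\theta^{-2}$, then $d\theta^2>1$, and Lemma III.1 gives the strict inequality.

Otherwise choose $\lambda_*$ strictly between $\lambda_{\rm na}(\theta,d)$ and $\theta^{-2}$. By differentiability there is $K_0>0$ such that, for small $\varepsilon$,

$$
\lambda_{\rm na}(\theta',d)\le e^{K_0\varepsilon}\lambda_{\rm na}(\theta,d)<\lambda_* .
$$

Lemma IV.1 with $K=K_0+1$ gives $\lambda_{\rm ad}(\theta,d)\le e^{-\varepsilon}\lambda_{\rm na}(\theta,d)$.

**Part 3.** Let $\lambda_\infty=\inf_{d'}\lambda_{\rm na}(\theta,d')$. By Lemma III.1, $\lambda_\infty\le\theta^{-2}$, and in case of equality any $D>\theta^{-2}$ works.

Otherwise fix $\lambda_*\in(\lambda_\infty,\theta^{-2})$ and $K=C_1+2$. Take $\varepsilon$ small enough for Lemmas IV.1 and IV.2, with $e^{(C_1+1)\varepsilon}\lambda_\infty<\lambda_*$. Then take $d_0$ with $\lambda_{\rm na}(\theta,d_0)\le e^\varepsilon\lambda_\infty$. The two lemmas give

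$$
\lambda_{\rm ad}(\theta,2d_0)\le e^{-K\varepsilon}e^{(C_1+1)\varepsilon}\lambda_\infty<\lambda_\infty .
$$

So $D=2d_0$ works. ∎

## V. High degree discussion

Here $\pi_1>\pi_2$ are fixed and $\theta\to0$. Implied constants depend only on $\pi$.

### V.1. Divergence estimates and Gaussian approximation

For an observation with message $X$, let $P=\pi_2+\sqrt{\pi_1\pi_2}\,X$ be the posterior probability of state $2$. Let $D_i$ be the Kullback–Leibler divergence of its law given state $i$ from its law given the other state. The log-likelihood ratio is $\log\frac P{1-P}-\log\frac{\pi_2}{\pi_1}$, so

$$
\pi_1D_1+\pi_2D_2=\mathbf E\psi(P)-\psi(\pi_2),\qquad\psi(p)=(2p-1)\log\frac p{1-p}.\tag{18}
$$

The next inequality is extremal at the mirror image of the prior, like the refinement of Pinsker's inequality in [OW].

**Lemma V.1.** *The function $\psi$ is convex. There is a smooth $R\ge0$ on $(0,1)$, vanishing at $\pi_1$ and $\pi_2$, such that every observation satisfies*

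$$
\pi_1D_1+\pi_2D_2=\frac{\Lambda_\pi}{2\pi_1\pi_2}\mathbf EX^2+\mathbf ER(P).
$$

*Here $R(0)=R(1)=\infty$.*

*Proof.* We have $\psi(p)=\Psi((2p-1)^2)$, where $\Psi(z)=2\sum_{k\ge1}z^k/(2k-1)$ is increasing and convex. Let $R(p)$ be the excess of $\Psi$ over its tangent at $z_0=(\pi_1-\pi_2)^2$, evaluated at $(2p-1)^2$. Now use (18), together with $\mathbf E(2P-1)^2-z_0=4\pi_1\pi_2\mathbf EX^2$ and

$$
\Psi'(z_0)=\frac{\log(\pi_1/\pi_2)}{2(\pi_1-\pi_2)}+\frac1{4\pi_1\pi_2}.\qquad∎
$$

Let $\tilde D_i$ be the divergences of the same observation with respect to the spin of the parent. The two densities are then $1+\theta s_1X$ and $1+\theta s_2X$. For $f,g=1+O(|\theta|)$ we have $f\log(f/g)-f+g=\frac12(f-g)^2(1+O(|\theta|))$. Therefore

$$
\tilde D_i=(1+O(|\theta|))\frac{\theta^2\,\mathbf EX^2}{2\pi_1\pi_2}.\tag{19}
$$

The following lower bound covers all probes, including those that move back and forth between subtrees.

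**Lemma V.2.** *Uniformly in $d$, we have $\theta^2\lambda_{\rm ad}\ge\Lambda_\pi-O(|\theta|)$.*

*Proof.* We have $M_{ij}=\pi_j(1+O(|\theta|))$. By (19) and Lemma V.1, there is $\tau=(1+O(|\theta|))\theta^2/\Lambda_\pi$ such that every observation satisfies

$$
\tilde D_i\le\tau\sum_jM_{ij}D_j.\tag{20}
$$

The *transcript* of a probe is the ordered list of vertices read, with their spins. Write $\mathbf E_i$ for expectation given $\sigma_\rho=i$. We claim that, for a constant $c_1=c_1(\mathbf M)$, the transcript of every probe of height $n\ge1$ satisfies

$$
D_i\le c_1\tau^{n-1}\mathbf E_iN\qquad(i=1,2).\tag{21}
$$

For $n=1$, the spins read are independent samples from a row of $\mathbf M$, and (21) follows from Wald's identity.

Now let $B$ have height $n+1$. Fix $i$ and let $i'$ be the other state. For a child $u$ of the root, let $T_u$ be the part of the transcript in $\mathbb T_u$, and let $N_u$ be its length. Let $\mathcal L_j(T_u)$ be the probability, given $\sigma_\rho=j$, that the listed vertices have the listed spins.

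The probability of a transcript given $\sigma_\rho=j$ is $\prod_u\mathcal L_j(T_u)$ times a factor that does not depend on $j$. Hence

$$
D_i=\sum_u\mathbf E_i\log\frac{\mathcal L_i(T_u)}{\mathcal L_{i'}(T_u)}.\tag{22}
$$

Define a probe $B^{i,u}$ of height $n$ on $\mathbb T_u$ as follows. It privately samples the spins outside $\mathbb T_u$ from their law given $\sigma_\rho=i$, and then simulates $B$.

When the parent of $u$ has spin $i$, the transcript of $B^{i,u}$ has the law of $T_u$ given $\sigma_\rho=i$. Its likelihood ratio for the spin of the parent is $\mathcal L_i/\mathcal L_{i'}$. So the $u$th term of (22) is $\tilde D_i$ for this transcript. By (20) and the induction hypothesis, it is at most

$$
c_1\tau^n\sum_jM_{ij}\,\mathbf E\big(\text{number of spins read by }B^{i,u}\mid\sigma_u=j\big)=c_1\tau^n\,\mathbf E_iN_u .
$$

Summing over $u$ proves (21).

Given the transcript, the report is independent of the root. Lemma V.1 and (21) thus give $x(B)\le C\tau^n\operatorname{cost}(B)$ for probes of height $n$. Hence $\lambda_{\rm ad}\ge1/\tau$. ∎

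For fixed sets we use the Gaussian approximation of [S, LN1], now with unequal subtrees.

**Lemma V.3.** *Let $Z$ be the merge of any finite family of messages $Y_j=\theta X_j$, and let $t=\sum_j\mathbf EY_j^2$. Uniformly over such families, as $\theta\to0$,*

$$
\mathbf EZ^2=F(t)+o(1)\qquad\text{and}\qquad\mathbf EZ^2\le t\,\big(1+O(t+|\theta|)\big).
$$

*Proof.* The log-likelihood ratio is $\sum_j\log\frac{1+aY_j}{1-bY_j}$. Given the root, its terms are independent and of size $O(|\theta|)$. By (19) its mean is $\pm(1+O(|\theta|))t/(2\pi_1\pi_2)$, and its variance is $(1+O(|\theta|))t/(\pi_1\pi_2)$. Without the error factors, these are the parameters of the Gaussian log-likelihood ratio of $\sqrt tS+G$.

The quantity $Z^2$ is a bounded continuous function of the log-likelihood ratio on $[-\infty,\infty]$. Pass to a subsequence along which $t$ converges in $[0,\infty]$. The first claim then follows from Lindeberg's theorem, or from Chebyshev's inequality if the limit is $0$ or $\infty$.

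For the second claim, merge the messages one at a time. By (7), if the current second moment is $x$, adding $Y_j$ raises it by $(1+O(x+|\theta|))\mathbf EY_j^2$. Since $x\le1$, this first shows that $x=O(t)$ throughout. Substituting this back gives the claim. ∎

### V.2. Proof of Theorem I.2

**The constants.** The best linear estimator gives $F(t)\ge t/(1+t)$, so $C_\pi\le1$. The function $\log\frac p{1-p}$ has slope at least $4$, so every observation satisfies

$$
D_1+D_2=\frac1{\pi_1\pi_2}\mathbf E\Big[(P-\pi_2)\Big(\log\frac P{1-P}-\log\frac{\pi_2}{\pi_1}\Big)\Big]\ge4\,\mathbf EX^2 .
$$

This use of the symmetrized divergence follows [FK]. For $\sqrt tS+G$ the left side is $t/(\pi_1\pi_2)$, so $C_\pi\ge4\pi_1\pi_2$. Since the logarithmic mean exceeds the geometric mean,

$$
\Lambda_\pi<2\pi_1\pi_2\big(1+2\sqrt{\pi_1\pi_2}\big)<4\pi_1\pi_2 .
$$

**The non-adaptive rate.** Fix $\eta>0$. For small $t$, use the second estimate of Lemma V.3 and $C_\pi\le1$. For all other $t$, use the first estimate. Together they give $\mathbf EZ^2\le(1+\eta)t/C_\pi$ for all $t$, once $|\theta|$ is small.

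By induction, the message of any set $A\subset L(n)$ has second moment at most $((1+\eta)\theta^2/C_\pi)^n|A|$. Averaging extends this to random sets. So $\liminf\theta^2\lambda_{\rm na}\ge C_\pi$.

Conversely, fix $t>0$ and read the leaves of a $k$-ary subtree, where $k=\lceil(1+\eta)t/(\theta^2F(t))\rceil$. We have $k\le d$ eventually, because $d\theta^2\to\infty$.

Suppose the second moment at some height is at least $F(t)/(1+\eta)$, as it is at height $0$. Since $F$ is non-decreasing, Lemma V.3 shows that at the next height it is at least $F(t)-o(1)\ge F(t)/(1+\eta)$. Hence $\lambda_{\rm na}\le k$, and $\limsup\theta^2\lambda_{\rm na}\le C_\pi$.

**The adaptive rate.** The lower bound is Lemma V.2. For the upper bound we run a truncated sequential test [W] at each vertex.

For $0<p<\pi_2<p'<1$, let $V(p,p')$ denote a binary report whose two posterior probabilities are $p$ and $p'$. This determines its joint law with the spin. Write $\mathcal D(p,p')$ for its value of (18).

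Blackwell's theorem [B] says that one report can be randomized into another if its posterior dominates the other's in the convex order. In particular, a binary report whose posteriors enclose $[p,p']$ can be randomized into $V(p,p')$.

Fix $p\in(0,\pi_2)$ and let $V=V(p,\pi_1)$. Its message has second moment

$$
x_V=\frac{(\pi_1-\pi_2)(\pi_2-p)}{\pi_1\pi_2}.
$$

Fix $\eta>0$ with $[p-2\eta,\pi_1+2\eta]\subset(0,1)$. We construct probes of all heights with report $V$. At height $0$, read the spin and randomize it.

Given such a probe of height $n$, run it at the children of the root in turn. Let $P_j$ be the posterior at the root after $j$ children. Stop at the first $\nu$ for which $P_\nu\notin(p-\eta,\pi_1+\eta)$ or $\nu=d$.

By (3), the steps of $P_j$ are $O(|\theta|)$. So $P_\nu\in[p-2\eta,\pi_1+2\eta]$ for small $|\theta|$. Wald's identity, (18), (19) and the convexity of $\psi$ give

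$$
(1+O(|\theta|))\frac{\theta^2x_V}{2\pi_1\pi_2}\,\mathbf E\nu=\mathbf E\psi(P_\nu)-\psi(\pi_2)\le\mathcal D(p-2\eta,\pi_1+2\eta).\tag{23}
$$

In particular $\mathbf P(\nu=d)\le\mathbf E\nu/d\to0$.

Let $E=\{P_\nu\ge\pi_1+\eta\}$. By Markov's inequality, $\mathbf P(E^c)\ge1-\pi_2/\pi_1$. So eventually

$$
\mathbf E(P_\nu\mid E^c)\le p-\eta+\frac{\mathbf P(\nu=d)}{\mathbf P(E^c)}\le p .
$$

Since $\mathbf EP_\nu=\pi_2>p$, the event $E$ has positive probability. The report $\mathbf 1_E$ thus has posteriors enclosing $[p,\pi_1]$, and we randomize it into $V$. No condition in this step depends on $n$, so the induction continues to all heights.

Given the root, the event $\{\nu\ge j\}$ is independent of the $j$th subtree. Since $M_{ij}\le(1+a^2|\theta|)\pi_j$, each level multiplies the expected number of spins read by at most $(1+a^2|\theta|)\mathbf E\nu$. Use (23), let $\eta\to0$, and apply Lemma V.1 with $R(\pi_1)=0$. This gives

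$$
\limsup\theta^2\lambda_{\rm ad}\le\frac{2\pi_1\pi_2\,\mathcal D(p,\pi_1)}{x_V}\le\Lambda_\pi+\frac{2\pi_1\pi_2R(p)}{x_V}.
$$

As $p\uparrow\pi_2$, we have $R(p)=O((\pi_2-p)^2)$, while $x_V$ is proportional to $\pi_2-p$. The last term therefore tends to $0$. ∎

## VI. Conclusion

For the adaptivity gap, the critical asymmetry is zero. The symmetric channel has no gap. Every asymmetric channel with positive entries and $\theta\ne0$ has one at large degree, and at each fixed degree and non-uniform $\pi$ there is one for almost every solvable $\theta$. In the limit of Theorem I.2, an asymptotically optimal probe abandons a vertex as soon as the evidence leans toward the common state, and otherwise continues until the prior odds are reversed.

We have not removed the exceptional null set in Theorem I.1(2). Above the Kesten–Stigum bound, it would suffice to show that $\lambda_{\rm na}(\cdot,d)$ is locally Lipschitz. We also do not treat channels with a zero entry, such as the hard-core model, or the limit $\theta\to0$ with $d\theta^2$ bounded.
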